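# A Note on the Capacity of Parallel Deletion Channels Without the Merging Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmati and Duman bound the deletion channel capacity by routing each symbol at random through one of several subchannels. They give the receiver the separate outputs together with the pattern in which these merge. We ask how much can be communicated when this pattern is withheld. Consider $P$ equally likely subchannels, each with deletion probability $d<1$ and a fixed substitution matrix of rank $r\ge2$. We prove that, as $P\to\infty$ and uniformly in $d$, the capacity is
$$\frac{1-d}{P}\exp\Big(\sqrt{\ln r\,\ln P}+O\big((\ln\ln P)^2\big)\Big).$$
To this order the substitution noise matters only through its rank. The result extends to unequal subchannels. It also shows that a two-colour deck retains $2^{-m+\sqrt m+O(\log^2m)}$ bits per card after $m$ inverse riffle shuffles. Large alphabets obey a different law: for noiseless $q$-ary subchannels with $P^{1/4}\le q\le P$, the capacity is $(q/P)^{2/3}$ up to powers of $\ln P$.

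## I. Introduction

The binary deletion channel drops each bit independently with probability $d$. Its capacity $C_{\rm del}(d)$ exists [2] but is unknown. Rahmati and Duman [1] view this channel as a parallel concatenation, in which each bit enters subchannel $p$ with probability $\lambda_p$ and is deleted there with probability $d_p$. Their converse splits the information into two parts. The subchannel outputs carry at most $\sum_p\lambda_pC_{\rm del}(d_p)$, and the merging pattern carries at most its entropy.

The first part defines a channel of its own, which we call the *fragmentation channel*. Its receiver sees every subchannel output but not how the outputs interleave. It models a stream spread at random over order-preserving links, without sequence numbers or arrival times. When nothing is deleted, it is the inverse of a riffle shuffle [5].

To our knowledge its capacity has not been studied, and existing results leave it wide open even for $P$ equally likely noiseless binary subchannels. Listening to one subchannel achieves $0.1185/P$ bits [3]. The argument of [1] gives the upper bound $P\,C_{\rm del}(1-1/P)$. This is at most $0.222$ bits for $P\ge10$ by the computer-assisted bounds of [4], but it never falls below $0.1185$. These bounds do not decide whether the capacity tends to zero.

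Several related models have been considered. The entropy of a shuffled deck of distinct cards is analyzed in [6], and the torn-paper channel [7] breaks its input into contiguous pieces. The closest model has several independent deletion channel outputs, or traces. Its capacity is studied for small deletion probability in [8] and at rates near one in [9]. Worst-case reconstruction from quasipolynomially many traces is proved in [10]. Our outputs are dependent, since they share out one input, and each holds a vanishing fraction of it. The rank of the substitution matrix also governs the noisy permutation channel [11].

In this paper we determine the gain of $P$ subchannels over one, including the constant in its exponent. For a fixed substitution matrix of rank $r\ge2$, the gain is $e^{\sqrt{\ln r\ln P}}$ up to a factor $e^{O((\ln\ln P)^2)}$. For noiseless subchannels with $P^{1/4}\le q\le P$ letters, it is $q^{2/3}P^{1/3}$ up to powers of $\ln P$.

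We write the output law of a subchannel as a noncommutative product, a discrete form of Chen's path signature [12]. The dimension of the set of truncated signatures is known [13], and we need quantitative forms of that count. The converse follows the covering method of Yang and Barron [14], with two further steps. One controls the dependence between subchannels. The other cuts an arbitrary input into pieces on which Hellinger distance is controlled by the distance between signatures, without loss of a square root. This second step makes the two exponents agree. Achievability uses long runs as buffers, as in [9].

Section II proves the main theorem, and Section III gives some consequences. Section IV treats large alphabets, and Section V concludes. Auxiliary lemmas are proved in the appendices.

## II. Main Theorem

Let $W$ be a stochastic matrix from a finite alphabet $\mathcal X$ to an alphabet $\mathcal Y$ of $g$ letters. Each input symbol is independently routed to subchannel $p\in\{1,\dots,P\}$ with probability $\lambda_p$. There it is deleted with probability $d_p$. Otherwise it is passed through $W$ and appended to $Y_p$. The receiver sees $(Y_1,\dots,Y_P)$. Only the *delivery rates* $\rho_p=\lambda_p(1-d_p)$ matter.

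Logarithms are natural, and $\Lambda=\ln P$. Put $c_n=\max I(X^n;Y_1,\dots,Y_P)$. Revealing block boundaries shows that $c_n$ is subadditive, so
$$C=\lim_n c_n/n=\inf_n c_n/n .$$
This is the operational capacity. Fano's inequality gives the converse. A typicality decoder that tries all placements of the block boundaries achieves $(c_n-P\ln(n+1))/n$. We write $C_P(\rho)$ when all delivery rates equal $\rho$.

**Theorem 1.** *Let $W$ have rank $r\ge2$. There are constants $A,P_0$, depending only on $W$, such that for $P\ge P_0$ and $0<\rho\le1/P$,*
$$\sqrt{\ln r\ln P}-A\ln\ln P\;\le\;\ln\frac{C_P(\rho)}{\rho}\;\le\;\sqrt{\ln r\ln P}+A(\ln\ln P)^2 .$$

*Proof.* Lemma 1 below gives the upper bound by covering the output laws of one subchannel at Hellinger distance about $P^{-1/2}$. Lemma 2 gives the lower bound by constructing inputs whose statistics differ by somewhat more than $P^{-1/2}$. ∎

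Unless stated otherwise, $P$ is large and implied constants depend only on $W$. We use series $S=\sum_wS(w)w$ indexed by words and multiplied by concatenation. The norm $\|S\|=\sum_w|S(w)|$ is submultiplicative. The degree of a word is its length, and $\delta_\tau$ multiplies the degree-$j$ part by $\tau^j$.

Put $v_a=\sum_cW(c|a)c$, and let $V$ be the span of these vectors, so that $\dim V=r$. The output of one subchannel of rate $\rho$ on input $x$, called a *trace* of $x$, has law
$$D_x^\rho=\prod_t(1-\rho+\rho v_{x_t}).$$

The Hellinger distance is $h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. Its square contracts under channels and is subadditive over products. It is bounded by both the $\ell^1$ distance and the $\chi^2$ divergence.

We also use the Efron–Stein inequality [16, Theorem 3.1]. If $f$ is a vector-valued function of independent variables, and $f_t$ does not depend on the $t$-th variable, then
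$$E\|f-Ef\|_2^2\le\sum_tE\|f-f_t\|_2^2. \tag{1}$$

**Lemma 1.** *If all $P$ delivery rates are at most $\rho\in(0,1]$, then $C\le\rho\exp\big(\sqrt{\Lambda\ln r}+O(\ln^2\Lambda)\big)$.*

*Proof.* For $\rho>1/20$ use $C\le\ln|\mathcal X|$. Otherwise let $n=\lfloor1/(20\rho)\rfloor$, so that $C\le40\rho c_n$. By Lemma 4 (Appendix A), it suffices to cover the laws $D_x^\rho$, $x\in\mathcal X^n$, to accuracy $h^2=O(1/P)$ by $M$ laws with
$$\ln M\le\exp\big(\sqrt{\Lambda\ln r}+O(\ln^2\Lambda)\big). \tag{2}$$

Put $\gamma=\max(\rho,1/P)$. If $\rho<1/P$, Lemma 3 and Markov's inequality give a subsequence $y$ of $x$ with $\gamma|y|\le3/20$ and $h^2(D_y^\gamma,D_x^\rho)\le240g/P$. If $\rho\ge1/P$, take $y=x$. Hence we need only cover the laws $D_y^\gamma$ with $\gamma|y|\le3/20$.

*Cutting into spread pieces.* Let $\theta=\gamma/(1-\gamma)$ and $\mu_c(y)=\theta\sum_tW(c|y_t)$. For the strings in question, $\mu_c(y)$ is either zero or in $[P^{-2},1/e]$. Put $K=\lceil\Lambda\rceil$. Call $y$ *spread* if $y=y^{(1)}\cdots y^{(K)}$ with
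$$\mu_c(y^{(i)})\ge\mu_c(y)^2\qquad\text{for all } i,c. \tag{3}$$

Suppose that $y$ is not spread. Repeatedly remove the shortest prefix satisfying the inequalities in (3). This succeeds fewer than $K$ times. Detach the last letter of each removed prefix. Then $y$ is cut into fewer than $K$ single letters and at most $K$ strings $y'$, including the remainder. Each $y'$ has a witness $c$ with $\mu_c(y')<\mu_c(y)^2$. Apply the same procedure to every $y'$ that is not spread.

Masses do not increase along a branch of this recursion. After $c$ has been a witness $i$ times, its mass is below $e^{-2^i}$, and a letter of mass zero cannot be a witness again. The depth is therefore $O(\ln\Lambda)$. So every $y$ is a concatenation of at most
$$J=(2K)^{O(\ln\Lambda)}=e^{O(\ln^2\Lambda)}$$
pieces, each of which is spread or a single letter.

*Covering one piece.* Let $y$ be spread, and put $\mu(w)=\prod_i\mu_{w_i}(y)$. Let $T$ divide coordinate $c$ by $\mu_c(y)$, or set it to zero if $\mu_c(y)=0$. Define $S_y=\prod_t(1+\theta Tv_{y_t})$. Then
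$$D_y^\gamma(w)=(1-\gamma)^{|y|}\mu(w)S_y(w),\qquad \sum_t\|\theta Tv_{y_t}\|\le g .$$
Thus $S_y$ lies in the set $\mathcal S(TV)$ of Lemma 5 (Appendix B). For $|w|\le K$, taking the $i$-th letter of $w$ from $y^{(i)}$ gives $\mu(w)S_y(w)\ge\mu(w)^2$.

Let $y'$ have the same letter counts as $y$, and suppose that $\|S_y-S_{y'}\|\le\eta:=(PJ)^{-1/2}$. Since $\mu(w)\le e^{-|w|}$,
$$h^2(D_y^\gamma,D_{y'}^\gamma)\le\sum_{\substack{|w|\le K\\ \mu(w)>0}}\frac{\mu(w)}{S_y(w)}\big(S_y(w)-S_{y'}(w)\big)^2+e^{-K}\eta\le\eta^2+\frac\eta P\le2\eta^2 .$$

Label a string by listing, for each of its pieces, either the single letter, or the letter counts and the cell of $S_y$ in the partition of Lemma 5. Two strings with the same label have laws within $h^2\le2J\eta^2=2/P$. The logarithm of the number of labels is
$$J\cdot O\Big(\Lambda^{3/2}e^{\sqrt{(\Lambda+\ln J)\ln r}}\Big),$$
which gives (2). ∎

**Lemma 2.** *For $0<\rho\le1/P$, $C_P(\rho)\ge\rho\,\Lambda^{-O(1)}e^{\sqrt{\Lambda\ln r}}$.*

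*Proof.* We use only a set $\Sigma$ of $r$ input letters whose rows in $W$ are linearly independent. Fix a linear map $\Psi:\mathbb R^{\mathcal Y}\to\mathbb R^\Sigma$ with $\Psi v_a=a$ for $a\in\Sigma$. For an output string $z$, put $\hat S(z)=\prod_i(1+\Psi z_i)$. A trace $Z$ of $x$ satisfies
$$E\hat S(Z)=\prod_t(1+\rho x_t)=:F_x .$$

*Payloads.* Let $k=\lfloor\sqrt{\Lambda/\ln r}-A_1\ln\Lambda\rfloor$, where $A_1$ is a large constant chosen last. Lemma 6 (Appendix C) provides $2^N$ products $\prod_le^{t_la_l}$, with $N\ge r^k/(k+1)$, that are separated by $\Delta$ in degree $k+1$. Since $\Lambda-k^2\ln r\ge A_1k\ln\Lambda\ln r$,
$$P\Delta^2\ge\Lambda^{(A_1\ln r-O(1))k}. \tag{4}$$

Replace each factor $e^{t_la_l}$ by a run of $\lfloor t_l/\rho\rfloor$ copies of $a_l$. This gives a string $x$ of length at most $1/\rho$, called a payload. The product dominates $F_x$ coefficientwise, so their distance is
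$$e^{\sum t_l}-(1+\rho)^{|x|}\le e^{O(k)}\rho .$$
By (4) and $\rho\le1/P$, distinct payloads differ by at least $\Delta/2$ in some degree-$(k+1)$ coefficient of $F_x$.

*Synchronization.* Fix distinct $a,b\in\Sigma$. Let $L=\lceil A_2\Lambda\rceil$ and $\ell=\lceil3L/\rho\rceil$. Send $B$ independent uniform payloads, with the marker $a^\ell b^\ell a^{3\ell}$ before, between and after them. Pad the end to a fixed length $O(B\Lambda/\rho)$.

A *window* consists of $L$ consecutive symbols of one output. It is *positive* if the coefficient of $b$ in $\Psi z_i$, averaged over the window, exceeds $1/2$. In each trace of a marker, place a *cut* after the first positive window contained in that trace, or at its end if there is none. The cut is a function of that marker's trace alone.

Consider one subchannel, one payload and its two markers. By the Chernoff and Hoeffding bounds, for large $A_2$ the following all hold with probability at least $1-P^{-6}$:

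- each length-$\ell$ segment of the markers delivers between $2L$ and $4L$ symbols;
- the payload delivers at most $L/4$ symbols;
- each window average differs by less than $1/4$ from the fraction of its inputs equal to $b$.

On this event both cuts follow an output of the corresponding $b^\ell$. The second cut then ends the first positive window that starts more than $4L$ symbols after the first cut. So each cut can be predicted from the previous one.

Define an integer that is $0$ if this prediction is right, and is one plus the distance between the cuts otherwise. By Cauchy–Schwarz its mean is $O(\Lambda P^{-3})$, so its entropy is $O(1/P)$. These integers, the outputs and the initial cuts determine all cuts. As $B\to\infty$, revealing the cuts in all $P$ outputs therefore adds only $O(1)$ nats per payload.

*Decoding.* Between two consecutive cuts an output reads $UZU'$. Here $Z$ is the trace of the payload $x$, and $U,U'$ come from the two markers. These three strings are independent, so
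$$E\hat S(UZU')=\Phi F_x\Phi',$$
where $\Phi=E\hat S(U)$ and $\Phi'=E\hat S(U')$ are known series with constant term $1$. Let $f$ be the degree-$(k+1)$ part of
$$\frac1P\sum_p\Phi^{-1}\hat S(U_pZ_pU_p')\Phi'^{-1}.$$
It is an unbiased estimate of that part of $F_x$.

Let $M_p$ count the symbols that subchannel $p$ delivers from the payload and its two markers. It is binomial with mean $O(\Lambda)$, so $EM_p^j\le O(\Lambda)^j$ for $j\le2k+3$. The degree-$j$ part of $\hat S(z)$ has norm at most $O(|z|)^j$. Hence, for $j\le k+1$, the degree-$j$ parts of $\Phi$, $\Phi'$ and their inverses have norm at most $O(\Lambda)^j$.

Deleting one input symbol affects only the subchannel that delivered it. Applying (1) to the independent fates of the input symbols gives
$$E\|f-Ef\|_2^2\le\frac4{P^2}\sum_pE\big[M_p\,O(\Lambda+M_p)^{2k+2}\big]\le\frac{\Lambda^{O(k)}}P .$$
The implied constant does not depend on $A_1$. For large $A_1$, (4) and Chebyshev's inequality show that nearest-neighbour decoding of a payload errs with probability at most $1/2$.

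The payloads are independent, so Fano's inequality gives at least $\frac N2\ln2-O(1)$ nats per payload after paying for the cuts. Dividing by $O(\Lambda/\rho)$ proves the lemma. ∎

## III. Some Generalizations and Implications

### A. Unequal Subchannels

Up to the error factors of Theorem 1, the receiver does as well by keeping only the $j$ strongest subchannels and thinning them to a common rate, for the best $j$.

**Corollary 1.** *Let $W$ have rank $r\ge2$. There is a constant $A$, depending only on $W$, such that for every $P\ge1$ and all delivery rates $\rho_1\ge\dots\ge\rho_P>0$,*
$$\max_j\rho_j\phi_-(j)\le C\le\max_j\rho_j\phi_+(j),\qquad \phi_\pm(j)=e^{\sqrt{\ln r\ln j}\,\pm A(\ln\ln(j+15))^2}.$$

*Proof.* Thinning the first $j$ outputs gives $C\ge C_j(\rho_j)$, which settles the lower bound for $j\ge P_0$. Splitting $Y_1$ at random into $P_0$ strings gives $C\ge C_{P_0}(\rho_1/P_0)=\Omega(\rho_1)$, which settles it for smaller $j$.

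For the upper bound we apply the argument of [1] to groups of subchannels. Let group $i$ consist of the indices $2^i\le j<2^{i+1}$, and let $\sigma_i$ be its total rate. Route each symbol to group $i$ with probability $\sigma_i$. Pass the resulting subsequence $X^{(i)}$ through a fragmentation channel with rates $\rho_j/\sigma_i$, and call its capacity $C^{(i)}$.

The groups act independently on their inputs, so $I(X;Y)\le\sum_iI(X^{(i)};Y^{(i)})$. Conditioning on $|X^{(i)}|$, whose mean is $\sigma_in$, costs at most $\ln(n+1)$. Hence $C\le\sum_i\sigma_iC^{(i)}$.

Pad group $i$ with zero-rate subchannels to size $\max(2^i,P_0)$. For large $A$, Lemma 1 gives
$$\sigma_iC^{(i)}\le\frac{\rho_{2^i}\phi_+(2^i)}{2(i+1)^2}.$$
Summing over $i$ finishes the proof. ∎

### B. Inverse Riffle Shuffles

Performing $m$ inverse Gilbert–Shannon–Reeds shuffles amounts to dealing the cards at random into $P=2^m$ piles and stacking the piles [5]. For $n$ cards, the pile sizes carry only $O(P\ln n)$ nats. Theorem 1 therefore shows that a long two-colour deck has capacity
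$$2^{-m+\sqrt m+O(\log^2m)}$$
bits per card. With the merging pattern it would carry one bit per card. The same estimate holds if each colour is misread with any fixed probability other than $1/2$, because the rank is still two.

### C. Independent Traces

**Corollary 2.** *Under the hypotheses of Theorem 1, its bounds also hold when the receiver gets $P$ independent traces of rate $\rho$. The upper bound holds for all $\rho\le1$.*

*Proof.* In the proof of Lemma 4, take $Q_p=D_x^\rho$. In the proof of Lemma 2, apply (1) with one variable for each pair of an input symbol and a trace. The rest is unchanged. ∎

## IV. Capacity Bounds for Large Alphabets

The constants above depend on the alphabet. When the symbols are packets, it is natural to let the alphabet grow with $P$. Some letters can then serve as a clock, and an output reveals whether a data symbol came before a clock symbol. This resembles estimation from interval-censored data, whose cube-root rate [15] suggests the following exponent.

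**Theorem 2.** *Let $W$ be the identity on $q$ letters. There are absolute constants $A,P_0$ such that for $P\ge P_0$ and $P^{1/4}\le q\le P$,*
$$\frac1{A\ln P}\Big(\frac qP\Big)^{2/3}\le C_P(1/P)\le A(\ln P)^3\Big(\frac qP\Big)^{2/3}.$$

*Proof.* All constants in this proof are absolute.

*Lower bound.* Reserve $q_0=\lfloor q/10^4\rfloor$ data letters, $m=\lceil\frac12(P/q)^{1/3}\rceil$ clock letters, one filler and two separators. There are enough letters because $P\le q^4$. Put $\ell=\lfloor P/(2mq_0)\rfloor$.

A payload has $m$ slots. Slot $i$ carries one uniform bit for each data letter $a$, sent as $\ell$ copies of $a$ for a one and $\ell$ fillers for a zero. The slot ends with $q_0\ell$ copies of the $i$-th clock letter.

Separate the payloads by runs of length $\lceil7P\Lambda\rceil$, using the two separators alternately. Cut each output at the ends of the separator traces. A cut is predictable from the previous one whenever the next two separators have nonempty traces. This fails with probability at most $P^{-6}$. As in Lemma 2, the cuts cost $O(1)$ nats per payload.

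Fix $a$ and $i$, and let $s$ be the sum of the bits of $a$ in slots $1,\dots,i$. In the $p$-th trace of the payload, let $T_p$ count the pairs formed by an $a$ and a later copy of the $i$-th clock letter. Then
$$E\sum_pT_p=us,\qquad u=\frac{q_0\ell^2}P\ge\frac P{16m^2q_0}\ge625m .$$

Distinct $T_p$ have nonpositive covariance, since overlapping pairs cannot appear in different outputs. Each $T_p$ is at most a product of two independent binomials. Their means are at most $m\ell/P$ and $q_0\ell/P$, and both are at most $1$. Hence $\operatorname{Var}\sum_pT_p\le4mu$.

Rounding therefore recovers $s$ with error probability at most $16m/u<0.03$. Each bit is a difference of two such sums, so it is recovered with error probability below $0.06$. This gives $\Omega(mq)$ nats per $O(P\Lambda)$ symbols.

*Upper bound.* Take $n=P$, $\rho=1/P$ and $m=\lceil(P/q)^{1/3}\rceil$. Suppose that the letter $c$ occurs $n_c$ times in $x$. Partition the positions into $O(m)$ intervals of length at most $2P/m$, each of which is a singleton or contains at most $n_c/m$ copies of $c$. Label $x$ by these $q$ partitions and by the count of $c$ in each interval of its partition. There are $e^{O(qm\Lambda)}$ labels.

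We claim that strings $x,x'$ with the same label satisfy
$$h^2(D_x^\rho,D_{x'}^\rho)=O(\Lambda/m^2). \tag{5}$$
Lemma 4 then gives $c_P=O\big(\Lambda^3(qm+P/m^2)\big)$, which is the required bound.

To prove (5), interpolate by
$$Q_\tau=\prod_t\big(1-\rho+\rho((1-\tau)x_t+\tau x'_t)\big),\qquad 0\le\tau\le1 .$$
Then $h\le\frac12\int_0^1\sqrt{\mathcal I(\tau)}\,d\tau$, where $\mathcal I(\tau)=\sum_w(\partial_\tau Q_\tau(w))^2/Q_\tau(w)$. Throughout, $0/0=0$.

For $0\le s<t\le P+1$, let $\alpha_c,\alpha_c'$ count the copies of $c$ strictly between $s$ and $t$ in $x$ and $x'$. Put
$$\Xi_c(s,t)=\frac{(\alpha_c-\alpha_c')^2}{\alpha_c+\alpha_c'} .$$

Write $Q_\tau(w)$ as a sum over positions $t_1<\dots<t_j$, where $j=|w|$, $t_0=0$ and $t_{j+1}=P+1$. Summing first over $t_l$ produces the factor $(1-\tau)\alpha_{w_l}+\tau\alpha'_{w_l}$ for the gap $(t_{l-1},t_{l+1})$. The derivative has $j$ terms, and in the $l$-th this factor is replaced by $\alpha'_{w_l}-\alpha_{w_l}$.

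Apply Cauchy–Schwarz over $l$, then over the remaining positions, and sum over $w$. With $\mathcal A$ a random set of positions of density $\rho$, this gives
$$\tau(1-\tau)\mathcal I(\tau)\le\frac\rho{1-\rho}E\Big[(|\mathcal A|+1)\sum_{(s,t)}\sum_c\Xi_c(s,t)\Big]\le\frac8P\sum_c\sum_{s<t}\pi_s\pi_t\,\Xi_c(s,t). \tag{6}$$
In the middle expression, $(s,t)$ runs over consecutive elements of $\mathcal A\cup\{0,P+1\}$. On the right, $\pi_0=\pi_{P+1}=1$ and all other $\pi_t$ equal $1/P$.

Fix $c$ and its partition, treating $0$ and $P+1$ as singletons. Pairs within one interval have total weight at most $2/m$ and satisfy $\Xi_c\le2n_c/m$. They contribute $O(n_c/m^2)$.

For the other pairs, let $e^+(s)$ count the copies of $c$, in both strings together, that follow $s$ in its interval. Let $e^-(t)$ count those that precede $t$ in its interval. Complete intervals cancel, so
$$\Xi_c(s,t)\le\frac{2e^+(s)^2+2e^-(t)^2}{\alpha_c+\alpha'_c}.$$

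Fix $s$, and let $\nu_1,\nu_2,\dots$ be the combined counts in the intervals after that of $s$. Suppose that $t$ lies in the $j$-th of them. If this interval is a singleton, then $e^-(t)=0$. Otherwise it has weight at most $2/m$, and
$$\frac{e^-(t)^2}{\alpha_c+\alpha_c'}\le\frac{\nu_j^2}{\nu_1+\dots+\nu_j}\le\frac{2n_c}m\cdot\frac{\nu_j}{\nu_1+\dots+\nu_j}.$$
The last fractions sum to at most $1+\ln(2P)$, and $\sum_s\pi_s=3$. The terms with $e^+$ are symmetric.

Thus the letter $c$ contributes $O(\Lambda n_c/m^2)$ to the sum in (6), and $\tau(1-\tau)\mathcal I(\tau)=O(\Lambda/m^2)$. Integration gives (5). ∎

## V. Conclusions

With many equally likely subchannels and a fixed substitution matrix of rank $r\ge2$, almost all the information in a parallel concatenation is lost with the merging pattern. What remains exceeds the capacity of one subchannel by the factor $e^{(1+o(1))\sqrt{\ln r\ln P}}$. For noiseless subchannels with $P^{1/4}\le q\le P$ letters, the capacity follows a two-thirds power law instead.

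These results are asymptotic and give no new numerical bounds for small $P$. The lower-order factors remain open, as does the case of growing alphabets smaller than $P^{1/4}$.

## Appendix A. Dependence Between the Subchannels

**Lemma 3.** *Let $|x|=n$ and $s,\gamma\in[0,1]$ with $ns\gamma\le1$. Let $x_{\mathcal R}$ keep each symbol of $x$ independently with probability $s$. Then $E\,h^2(D^\gamma_{x_{\mathcal R}},D_x^{s\gamma})\le80g\gamma$.*

*Proof.* Since $h^2\le2$, we may assume $\gamma\le1/2$. Fix a string $y$, and let $Z$ be its trace at rate $\gamma$. Let $\pi_w(t)$ be the probability that position $t$ was delivered, given $Z=w$. Removing position $t$ from $y$ gives
$$D^\gamma_{y\setminus t}(w)=D_y^\gamma(w)\,\frac{1-\pi_w(t)}{1-\gamma}.$$
Since $E\pi_Z(t)=\gamma$, the $\chi^2$ bound yields $h^2(D^\gamma_y,D^\gamma_{y\setminus t})\le4E\pi_Z(t)^2$.

Changing $t$ from delivered to deleted shows that
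$$\Pr(Z=w,\ t\text{ delivered})\le2\gamma\sum_iD_y^\gamma(w\setminus i).$$
Also $\sum_t\pi_w(t)=|w|$. Therefore
$$\sum_th^2(D_y^\gamma,D^\gamma_{y\setminus t})\le8\gamma\sum_w|w|\sum_iD_y^\gamma(w\setminus i)=8g\gamma\,E(|Z|+1)^2 .$$

Now take $y=x_{\mathcal R}$ and $Q=D^\gamma_y$, so that $EQ=D_x^{s\gamma}$. Averaged over $\mathcal R$, the length $|Z|$ is binomial with mean at most $1$, so $E(|Z|+1)^2\le5$. By (1), $\sum_w\operatorname{Var}\sqrt{Q(w)}\le40g\gamma$. Finally, for each $w$,
$$E\big(\sqrt Q-\sqrt{EQ}\big)^2=2\sqrt{EQ}\big(\sqrt{EQ}-E\sqrt Q\big)\le2\operatorname{Var}\sqrt Q .\qquad∎$$

**Lemma 4.** *Let $P\ge g$ be large, and suppose that all $\rho_p\le\rho$ and $n\rho\le1$. If $M$ probability laws cover $\{D_x^\rho:x\in\mathcal X^n\}$ to accuracy $h^2\le\epsilon$, then*
$$c_n\le\ln M+O(\Lambda^2)(P\epsilon+g\Lambda),$$
*with an absolute implied constant.*

*Proof.* Order the rates increasingly and fix $x$. Let $\mathcal R_p$ be the set of positions not delivered by subchannels $1,\dots,p-1$. It has density
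$$s_p=1-\sum_{i<p}\rho_i\ge(P-p+1)\rho_p .$$
Given all that happened on those subchannels, $Y_p$ has law $Q_p=D^{\gamma_p}_{x_{\mathcal R_p}}$, where $\gamma_p=\rho_p/s_p$. Note that $\sum_p\gamma_p\le1+\Lambda$.

Take a covering law close to $D_x^\rho$ and thin it by $\rho_p/\rho$. Mix in the law $\frac12(2g)^{-|w|}$ with weight $1/P$, and call the result $\hat Q_p$. By Lemma 3 and the triangle inequality,
$$E\,h^2(Q_p,\hat Q_p)\le3(80g\gamma_p+\epsilon+2/P).$$

Taylor's theorem for $2u^2\ln u-u^2+1$ at $u=1$ gives
$$\alpha\ln(\alpha/\beta)-\alpha+\beta\le\big(2+\ln^+(\alpha/\beta)\big)(\sqrt\alpha-\sqrt\beta)^2 .$$
Apply this with $\alpha=Q_p(w)$ and $\beta=\hat Q_p(w)$, for which $\ln^+(\alpha/\beta)\le(|w|+1)\ln(2P)$.

For $|w|>\Lambda$, bound the term containing $\ln^+$ by $\alpha(|w|+1)\ln(2P)$. Since $\Pr(|Y_p|=j)\le1/j!$, these terms have total expectation at most $1/P$. Hence
$$E\,\mathrm{KL}(Q_p\|\hat Q_p)\le O(\Lambda^2)\,E\,h^2(Q_p,\hat Q_p)+1/P .$$

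Mutual information is at most the largest divergence of a conditional output law from any fixed law. Take that law to be the uniform mixture of the $M$ products $\prod_p\hat Q_p$. The chain rule and convexity give
$$c_n\le\ln M+\max_x\sum_pE\,\mathrm{KL}(Q_p\|\hat Q_p),$$
and the lemma follows. ∎

## Appendix B. Covering Noncommutative Products

For a subspace $V'\subseteq\mathbb R^{\mathcal Y}$, let $\mathcal S(V')$ be the set of finite products $\prod_t(1+u_t)$ with $u_t\in V'$ and total weight $\sum_t\|u_t\|\le g$.

**Lemma 5.** *If $\dim V'\le r$ and $\eta\le1/e$, then $\mathcal S(V')$ has a partition into cells of diameter at most $\eta$. The logarithm of the number of cells is, uniformly in $V'$,*
$$O\Big(\ln^{3/2}(1/\eta)\,e^{\sqrt{2\ln r\,\ln(1/\eta)}}\Big).$$

*Proof.* Put $\eta_j=(3re^{2g})^{j+1}r^{-j(j+1)/2}$. We build partitions into $e^{E_j}$ cells of diameter at most $\eta_j$. All elements have norm at most $e^g$, so we may take $E_0=0$.

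Given a product $S$, take the longest initial run of factors of weight at most $g/r$, then one more factor, and repeat. After $r$ rounds nothing remains. Thus
$$S=\prod_{i=1}^r\delta_{1/r}(S_i)(1+u_i),\qquad S_i\in\mathcal S(V'),\quad u_i\in V'.$$

At stage $j$, record the stage-$(j-1)$ cell of each $S_i$. Also record $u_i$ and the part of $S_i$ of degree below $j$, each up to distance $r^{-j}\eta_{j-1}$. These lie in balls of radius $e^g$ in spaces of dimension at most $r^j$. The volume bound for covering a ball gives $E_j\le rE_{j-1}+O(j^2r^j)$, so $E_j=O(j^3r^j)$.

Suppose that $S$ and $S'$ have the same record. Then $\|\delta_{1/r}(S_i-S_i')\|\le2r^{-j}\eta_{j-1}$, because $\delta_{1/r}$ multiplies degrees $j$ and above by at most $r^{-j}$. Telescoping the product gives
$$\|S-S'\|\le e^{2g}\cdot3r\cdot r^{-j}\eta_{j-1}=\eta_j .$$
Finally, $\eta_j\le\eta$ for some $j=\sqrt{2\ln(1/\eta)/\ln r}+O(1)$. ∎

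## Appendix C. Construction of the Payloads

**Lemma 6.** *Let $|\Sigma|=r\ge2$ and $k\ge2$. For some $N\ge r^k/(k+1)$ there are $2^N$ products $\prod_le^{t_la_l}$, each with $e^{O(k)}$ factors, $a_l\in\Sigma$, $t_l\ge0$ and $\sum t_l\le1$, such that any two differ in some coefficient of degree $k+1$ by at least*
$$\Delta=r^{-k^2/2}e^{-O(k\ln k)} .$$

*Proof.* We first allow negative $t_l$. A *walk* is a finite sequence of steps $e^{t_la_l}$. Its vertices are the partial products, and its length is $\sum|t_l|$. It is closed if the full product is $1$.

*A walk whose vertices span all words.* For every $k\ge1$ we construct a closed walk of length at most $1$, with at most $(3r)^k$ steps, and a set $\mathcal G_k$ of at most $2r^k$ of its vertices. For each word $w$ of length $k$ there will be coefficients with
$$\sum_{G\in\mathcal G_k}\beta_G^w\,G=w+(\text{terms of degree}>k),\qquad\sum_G|\beta_G^w|\le B_k. \tag{7}$$

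For $k=1$, go to $e^{a/(2r)}$ and back for each letter $a$. The $r+1$ vertices give $B_1=4r$.

For $k>1$, let $i=\lfloor k/2\rfloor$, $j=\lceil k/2\rceil$ and $\tau=1/(4r^i)$. Scale the $i$-th walk by $1/2$. At each of its chosen vertices, insert one copy of the $j$-th walk scaled by $\tau$. The result is closed and has length at most $1$. It has at most $(3r)^i+2r^i(3r)^j\le(3r)^k$ steps.

Its vertices include all $\delta_{1/2}(G)\delta_\tau(G')$ with $G\in\mathcal G_i$ and $G'\in\mathcal G_j$. Multiplying two instances of (7) represents each word of length $k$ with coefficient sum at most $2^i\tau^{-j}B_iB_j$.

The truncations of these vertices to degree at most $k$ span a space of dimension at most $2r^k$. Choose $\mathcal G_k$ among them so that its truncations form a basis of largest absolute determinant. By Cramer's rule, every other truncation has coordinates of modulus at most $1$ in this basis. So we may take
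$$B_k=2r^k\,2^i(4r^i)^jB_iB_j .$$
Since $2ij=k^2-i^2-j^2$, induction gives $\ln B_k\le\frac{k^2}2\ln r+O(k\ln(2k))$.

*A large Jacobian.* At each $G\in\mathcal G_k$, insert a step of size zero for each letter $a$. Let $t^0$ be the vector of all step sizes, and put $S(t)=\prod_le^{t_la_l}$. Since the walk is closed, the derivative of $S$ at $t^0$ along such a step is $GaG^{-1}$.

Extend $c\mapsto\mathrm{ad}_c=[c,\cdot\,]$ from letters to series as an algebra homomorphism. Then $GaG^{-1}=\mathrm{ad}_G(a)$. By (7), the degree-$(k+1)$ part of $\sum_G\beta^w_G\,GaG^{-1}$ is the bracket
$$[w_1,[w_2,\dots,[w_k,a]\dots]].$$

These brackets have integer coefficients and span the degree-$(k+1)$ part of the free Lie algebra. By Witt's formula [17], its dimension $N$ satisfies $r^{k+1}/(2k+2)\le N\le r^{k+1}$. Choose $N$ brackets and $N$ words whose coefficient matrix is nonsingular. Its determinant has modulus at least $1$.

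Let $F(t)\in\mathbb R^N$ list the coefficients of these words in $S(t)$. It is a homogeneous polynomial map of degree $k+1$. For each chosen bracket $(w,a)$, form the direction with entries $\beta_G^w/(NB_k)$ on the inserted $a$-steps. Let $\Theta$ be the matrix with these $N$ columns. The polynomial $\mathcal J(t)=\det(F'(t)\Theta)$ has degree at most $kN$, and
$$|\mathcal J(t^0)|\ge(NB_k)^{-N}.$$

*Passing to nonnegative steps.* Put $t_l^+=|t_l^0|+\sum_i|\Theta_{li}|$ and
$$t(\sigma,u)=t^0+\sigma(t^++\Theta u),\qquad u\in[0,1]^N .$$
For $1\le\sigma\le2$, this vector is nonnegative and its entries sum to at most $7$.

The integral $\int\mathcal J(t(\sigma,u))\,du$ is a polynomial in $\sigma$ of degree at most $kN$, and it equals $\mathcal J(t^0)$ at $\sigma=0$. By the extremal property of Chebyshev polynomials, its modulus at $0$ is at most $6^{kN}$ times its maximum modulus on $[1,2]$. Hence, for some $\sigma\in[1,2]$, the map $f(u)=F(t(\sigma,u))$ satisfies
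$$\int_{[0,1]^N}|\det f'(u)|\,du\ge(6^kNB_k)^{-N}.$$

By Bézout's theorem, each point has at most $(k+1)^N$ nonsingular preimages under $f$. The area formula then shows that $f([0,1]^N)$ has volume at least $\xi^N$, where
$$\xi=\frac1{(k+1)6^kNB_k}.$$
A maximal subset that is $\xi/4$-separated in the maximum norm therefore has at least $2^N$ points. Dividing the corresponding step sizes by $7$ gives the required products, with $\Delta=7^{-k-1}\xi/4$. ∎
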